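# The cost of small support sets in the logical analysis of data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound from below the amount of data needed when the logical analysis of data begins by choosing a minimum or irredundant support set. This amount can be exponential in the number $r$ of relevant variables, even if the hidden function is a DNF with only $r$ literals. We also find the sharp threshold at which the relevant variables become the only minimum support set. The threshold result assumes uniformly distributed data, a number of variables that is superpolynomial but less than doubly exponential in $r$, and no relevant variable of exponentially small influence.

## 1 Introduction

The logical analysis of data (LAD) [9] explains classified binary data in two stages. It first selects a small 'support set' of variables, and then builds a formula from them. Anthony [3] proved that a disjunctive normal formula (DNF) which fits $m$ random points of $\{0,1\}^n$, and has $P$ terms of at most $d$ literals, is likely to have error $O(Pd\ln n/m)$; see also [4]. Here $P$ and $d$ describe the *output*. One would like a guarantee in which they describe the *hidden function*, so that a simple phenomenon is sure to be explained accurately from a modest amount of data. We show that there is no such guarantee if the support set is minimum, or merely irredundant, however the second stage is carried out.

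Our main results concern uniform data and a hidden function with $r$ relevant variables, each of influence at least $2^{-o(r)}$, where $\ln r=o(\ln n)$ and $\ln\ln n=o(r)$. For every such function we determine, to within a factor $1+o(1)$, the sample size at which the relevant variables become the only minimum support set. If the function has variance $v$ and its symmetries are transitive on the relevant variables, this size is
$$\sqrt{2^r\,r\ln n/v},$$
however simple the function may be. For a class which includes majority, parity and certain read-once DNFs, the change is abrupt. Once $m\ge((\ln n)/v)^3$, a random minimum support set is likely to contain either all of the relevant variables or none of them. We also give exponential lower bounds for irredundant support sets, with no condition on $n$, and show that the exponent doubles when arbitrary distributions are allowed.

The preference for few variables was studied by Almuallim and Dietterich [1], who showed that $O((2^r+r\ln n)/\epsilon)$ points suffice for error $\epsilon$. Beretta, Harms and Koch [7] showed that selecting adequate variables, to constant accuracy, takes on the order of $\sqrt{2^r\ln\binom nr}+\ln\binom nr$ points. The lower bounds in these papers are for the class of *all* functions of $r$ variables. Ours apply to individual hidden functions, including very simple ones, and the threshold has the exact constant. Support sets of randomly generated data were studied by Boros et al. [8], and the scale $2\log_2m$ for their size is familiar from keys in random databases [10]. Arpe and Reischuk [5] characterised the functions whose relevant variables are found by greedy selection. An 'all-or-nothing' transition is known in sparse regression [14], where it is a limitation on all estimators. Here it is caused by the selection rule.

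Section 2 introduces the parameters and function classes that we need. Section 3 describes the techniques under study, and Section 4 contains the results and their proofs.

## 2 Relevant variables and spread functions

Let $t:\{0,1\}^n\to\{0,1\}$ be non-constant. In this section, probabilities refer to a uniformly random point $x$. We write $p=\Pr(t(x)=1)$ and $v=p(1-p)$. The *influence* of a variable is the probability that changing it changes $t(x)$. A variable is *relevant* if its influence is positive. The set of relevant variables is $R$, and $r=|R|$.

For $S\subseteq[n]=\{1,\dots,n\}$, let $t_S(x)$ be the average of $t$ over the points which agree with $x$ on $S$. The variance that $S$ leaves unexplained is
$$G(S)=\mathbf E\,[t_S(1-t_S)]=v-\operatorname{Var}(t_S).$$
Thus $G(S)=G(S\cap R)$, and $G$ is non-increasing, with $G(\emptyset)=v$ and $G(R)=0$. The influence of $i\in R$ is $4G(R\setminus\{i\})$. If a Boolean function $f$ depends only on the variables in $S$, then
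$$\Pr(f\ne t)\ \ge\ \mathbf E\min(t_S,1-t_S)\ \ge\ G(S).\tag{1}$$
When $S\cap R=\emptyset$ the middle expression is $\min(p,1-p)$, so $f$ is no better than the best constant.

The numbers $w_k=-2^k\ln(1-2^{-k})$ decrease from $w_1=2\ln2$ to the limit $1$. The parameter which will govern the threshold is
$$\gamma(t)=\min_{1\le k\le r}\ \ \min_{J\subseteq R,\ |J|=r-k}\ \frac{w_k\,G(J)}{k}.$$
It is at most $1$, and at least $1/(4r)$ times the least influence of a relevant variable.

For $0\le c\le1$, we call $t$ *$c$-spread* if every $J\subseteq R$ satisfies
$$G(J)\ \ge\ v(1-\beta)(1+c\beta),\qquad\text{where }\beta=|J|/r.$$
A $0$-spread function is simply called *spread*. For such a function $v/r\le\gamma(t)\le w_rv/r$, and each relevant variable has influence at least $4v/r$.

If $t$ is invariant under a transitive group of permutations of $R$, then it is spread. This is a result of Galicza and Pete [12], with the following short proof. In terms of Fourier coefficients,
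$$v-G(J)=\sum_{\emptyset\ne U\subseteq J}\hat t(U)^2.$$
The sum is unchanged if $J$ is replaced by its image under a random element of the group. That image contains a given non-empty $U$ with probability at most $\beta$, so the sum is at most $\beta v$.

If $t$ is invariant under all permutations of $R$, the same probability is at most $\beta^2$ for $|U|\ge2$. Then $t$ is $c$-spread, where $c$ is the share of the variance carried by the sets with $|U|\ge2$. For parity $c=1$, and for majority $c\to1-2/\pi$.

Our principal example is the *tribes* function [6], the disjunction of $P$ conjunctions on disjoint sets of $d$ variables. Here $r=Pd$ and $1-p=(1-2^{-d})^P$. We use the inequality
$$1-2^{1-k}+2^{a-2k}\ \le\ (1-2^{-k})^{2-a/k}\qquad(k\ge1,\ 0\le a\le k),\tag{2}$$
which holds because the left side is log-convex in $a$ and there is equality at both ends. If $J$ contains $a_i$ variables of the $i$th conjunction, then
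$$\mathbf E(1-t_J)^2=\prod_{i=1}^P\left(1-2^{1-d}+2^{a_i-2d}\right)\le(1-p)^{2-\beta}.$$
By the binomial series,
$$G(J)\ \ge\ (1-p)\left(1-(1-p)^{1-\beta}\right)\ \ge\ v(1-\beta)(1+p\beta/2).$$
So the tribes function is $(p/2)$-spread.

## 3 Support sets

A *data set* is a sequence of $m$ points of $\{0,1\}^n$, each labelled by its value under the hidden function $t$. An *extension* is a Boolean function which agrees with these labels. Two data points *clash on $S$* if they agree on $S$ but have different labels, and $S$ is a *support set* if no two data points clash on it. The set $R$ is always a support set, and so is every superset of a support set. Adding data points can destroy support sets but cannot create them.

A support set is *minimum* if no support set has smaller cardinality, and *irredundant* if none of its proper subsets is a support set. The standard technique analysed in [3] obtains a support set from a set-covering problem, whose optimal solutions are the minimum support sets. It then covers the positive data points by *patterns* in the chosen variables, these being conjunctions which hold at some positive data point and at no negative one.

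Our lower bounds do not depend on the second stage. By a *method* we mean any rule, possibly randomised, which takes a data set to a Boolean function. It may use unlimited computation, and it may even know $t$. It is a *minimum-support method* if its output always depends only on the variables of some minimum support set. *Irredundant-support methods* are defined in the same way. The latter class includes the former, and it allows any covering heuristic followed by the removal of superfluous variables.

## 4 Support sets and generalisation from random data

The data points are now drawn independently from a distribution $\mu$, and the *error* of $f$ is $\mu(\{x:f(x)\ne t(x)\})$. Our first two theorems concern a sequence of problems in which $\mu$ is uniform and
$$r\to\infty,\qquad \ln r=o(\ln n),\qquad \ln\ln n=o(r).\tag{3}$$
For example, $n$ could be about $r^{\ln r}$, or about $2^{\alpha r}$ for any fixed $\alpha>0$. An event holds *with high probability* if its probability tends to $1$.

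**Theorem 4.1** *Assume (3), let the data be uniformly distributed, and suppose that every relevant variable of $t$ has influence at least $2^{-o(r)}$. Fix $0<\eta<1$ and put*
$$m^*=\sqrt{\frac{2^r\ln n}{\gamma(t)}}.$$

*(i) If $m\ge(1+\eta)m^*$, then with high probability $R$ is the only minimum support set.*

*(ii) If $m\le(1-\eta)m^*$, then with high probability there are at least $n^{\eta/3}$ support sets of cardinality $r$. In particular, a minimum support set chosen uniformly at random omits a relevant variable with high probability.*

For spread functions, $m^*\sim\sqrt{2^rr\ln n/v}$. In general the factors $w_k$ cannot be dropped. They affect the constant when, for instance, one variable has influence much smaller than $1/r$ times that of each of the others.

**Theorem 4.2** *Assume (3), let the data be uniformly distributed, and suppose that $t$ is $c$-spread for a fixed $c>0$, with $v\ge2^{-o(r)}$. Let $m\ge((\ln n)/v)^3$, let $S$ be a minimum support set chosen uniformly at random, and put*
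$$\Lambda=\binom{n-r}{r}\exp\left(-m(m-1)2^{-r}v\right).$$
*Then, with high probability, either $S=R$ or $S\cap R=\emptyset$. The first alternative holds with high probability if $\Lambda\to0$, and the second if $\Lambda\to\infty$.*

Under these conditions, then, the selected variables carry no information at all about $t$ until $m$ reaches $(1-o(1))m^*$. The change takes place in a window of relative width of order $1/(r\ln n)$.

The proofs rest on two lemmas. The first is a Poisson approximation of the kind associated with the inequalities of Janson and Suen (see [2]). We prove the version we need.

**Lemma 4.3** *Let $x_1,\dots,x_m$ be independent, identically distributed elements of a finite set with a symmetric relation $\sim$. Suppose that $\Pr(x\sim x_1)\le b$ for every fixed $x$, where $mb\le1/4$. Let $Y$ be the number of pairs $i<j$ with $x_i\sim x_j$. Then, for $0\le u\le1$,*
$$\ln\mathbf E(1-u)^Y=-u\,\mathbf EY+O(m^3b^2),$$
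*with an absolute implied constant. For $u=1$, the left side is $\ln\Pr(Y=0)$.*

**Proof:** Join each related pair independently with probability $u$, and put $\theta=u\Pr(x_1\sim x_2)\le b$. Let $Z_k$ be the probability that there is no join among the first $k$ points. Then $Z_0=Z_1=1$, $Z_m=\mathbf E(1-u)^Y$, and
$$(1-mb)Z_{k-1}\le Z_k\le Z_{k-1}.$$
For $1\le k<m$, a union bound over the point joined to $x_{k+1}$ gives $Z_k-Z_{k+1}\le k\theta Z_{k-1}$.

In the other direction, $Z_k-Z_{k+1}$ is at least $k$ times the probability that $\{k,k+1\}$ is the only join among the first $k+1$ points. Given the first $k-1$ points, the set $W$ of elements related to one of them has probability at most $mb$. So with probability at least $\theta-2mb^2$, the points $x_k$ and $x_{k+1}$ are joined and neither lies in $W$. Hence $Z_k-Z_{k+1}\ge k(\theta-2mb^2)Z_{k-1}$.

These estimates give $\ln(Z_{k+1}/Z_k)=-k\theta+O(m^2b^2)$, and we sum over $k$. $\square$

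Let $|S|=s$. Two uniform points clash on $S$ with probability $2^{1-s}G(S)$, and the lemma applies to this relation with $b=2^{-s}$. Thus, if $m^34^{-s}\to0$, then uniformly in $S$,
$$\Pr(S\text{ is a support set})=(1+o(1))\exp\left(-m(m-1)2^{-s}G(S)\right).\tag{4}$$

Write $N=n-r$ for the number of irrelevant variables. Under (3), every fixed power of $r$ is $n^{o(1)}$, and we may assume that $N\ge n/2$. If $1\le k\le r$ and $I,I'$ are independent random $k$-sets of irrelevant variables, then
$$\binom Nk\ge\left(\frac n{2r}\right)^k,\qquad \Pr(|I\cap I'|=a)\le\binom ka\left(\frac kN\right)^a\le\left(\frac{2r^2}{n}\right)^a.\tag{5}$$
In asymptotic arguments, inequalities are asserted for sufficiently large $r$, and different cases are treated on separate subsequences.

**Lemma 4.4** *Assume (3) and let the data be uniformly distributed. Let $J\subseteq R$, $k\ge1$ and $s=|J|+k\le r$, and put*
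$$\lambda=m(m-1)2^{-s}G(J),\qquad L=\binom Nke^{-\lambda}.$$
*Let $X$ be the number of support sets consisting of $J$ and $k$ irrelevant variables. If $m^34^{-s}\to0$, $k2^{-k}\ln n\to0$ and $L\to\infty$, then $X/L\to1$ in probability.*

**Proof:** The hypotheses imply that $k\to\infty$ and $\lambda\le k\ln n$. By (4), $\mathbf EX\sim L$.

Let $I,I'$ be $k$-sets of irrelevant variables with $|I\cap I'|=a<k$. Apply Lemma 4.3, with $b=2^{1-s}$, to the relation of clashing on $J\cup I$ or on $J\cup I'$. A pair clashes on both sets exactly when it clashes on their union, which has $s+k-a$ elements. So both are support sets with probability
$$(1+o(1))\exp\left(-2\lambda+\lambda2^{a-k}\right).$$
Convexity on $[0,k-1]$ gives $2^{a-k}\le2^{-k}+a/(2k-2)$, and therefore $\lambda2^{a-k}\le o(1)+\frac23a\ln n$. By (5),
$$\frac{\mathbf EX^2}{L^2}\le(1+o(1))\left(\frac1L+\sum_{a\ge0}\left(2r^2n^{-1/3}\right)^a\right)\to1.$$
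Chebyshev's inequality completes the proof. $\square$

**Proof of Theorem 4.1:** Adding data cannot create support sets, so we may take $m=\lceil(1+\eta)m^*\rceil$ in (i) and $m=\lfloor(1-\eta)m^*\rfloor$ in (ii). In both cases $m=2^{r/2+o(r)}$, so (4) applies to sets of cardinality $r$.

For a proper subset $J$ of $R$, write $k=r-|J|$ and $\lambda_J=m(m-1)2^{-r}G(J)$. Let $Y_J$ be the number of pairs which clash on $J$, so that $\mathbf EY_J=2^k\lambda_J$. Call $J$ *tame* if no data point belongs to two of these pairs. Counting pairs of pairs with a common point shows that
$$\Pr(J\text{ is not tame})\le m^34^{k-r},\qquad \operatorname{Var}Y_J\le\mathbf EY_J+m^34^{k-r}.\tag{6}$$
Both $Y_J$ and tameness are determined by the relevant coordinates of the data. Condition on these coordinates, and suppose that $J$ is tame. Each irrelevant variable then separates each of the $Y_J$ pairs with probability $1/2$, and all these events are independent. So, for a $k$-set $I$ of irrelevant variables, $J\cup I$ is a support set with conditional probability
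$$\pi_J=(1-2^{-k})^{Y_J}=\exp\left(-w_k2^{-k}Y_J\right).\tag{7}$$

(i) By the definition of $\gamma(t)$, every $J$ satisfies $w_k\lambda_J\ge(1+2\eta)k\ln n$. Define $\zeta$ by $(1-\zeta)(1+2\eta)=1+\eta$, and choose a constant $k_1$ such that $w_k\le1/(1-\zeta)$ for $k\ge k_1$. For these $k$, (4) shows that each $J\cup I$ is a support set with probability at most $2n^{-(1+\eta)k}$.

There are at most $r^{k_1}$ sets $J$ with $k<k_1$. By (6), with high probability all of them are tame. For each of them $\mathbf EY_J\ge w_k\lambda_J\ge\ln n$. Markov's inequality and Lemma 4.3, with $u=\zeta$ and $b=2^{k-r}$, give
$$\Pr\big(Y_J\le(1-\zeta)\mathbf EY_J\big)\le\frac{\mathbf E(1-\zeta)^{Y_J}}{(1-\zeta)^{(1-\zeta)\mathbf EY_J}}\le2e^{-\zeta^2\mathbf EY_J/2}\le2n^{-\zeta^2/2}.$$
Thus, with high probability, all these sets $J$ are tame and have $\pi_J\le n^{-(1+\eta)k}$.

For each $k$ there are at most $(rn)^k$ sets $J\cup I$. The probability that some $r$-set other than $R$ is a support set is therefore at most
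$$o(1)+2\sum_{k\ge1}(rn^{-\eta})^k=o(1).$$
Any smaller support set could be enlarged to such an $r$-set, so (i) follows.

(ii) Let $J$ attain the minimum in $\gamma(t)$, so that $w_k\lambda_J\le(1-\eta)k\ln n$. Let $X$ count the support sets $J\cup I$. If $k\ge3\log_2\ln n$, then Lemma 4.4 applies with $L\ge(n^\eta/(2r))^k$, and we are done.

Otherwise $k=o(r)$, so $m^34^{k-r}\to0$. By (6) and Chebyshev's inequality, with high probability $J$ is tame and
$$Y_J\le(1-\eta/2)\,2^kk\ln n/w_k.$$
Condition on relevant coordinates for which this happens, and put $M=n^{1-\eta/2}$. By (7), $\pi_J\ge M^{-k}$. If $|I\cap I'|=a$, then by (2) the probability that $J\cup I$ and $J\cup I'$ are both support sets is
$$\left(1-2^{1-k}+2^{a-2k}\right)^{Y_J}\le\pi_J^{2-a/k}\le\pi_J^2M^a.$$
By (5), the conditional moments satisfy
$$\mathbf EX\ge\left(\frac{n^{\eta/2}}{2r}\right)^k,\qquad \frac{\mathbf EX^2}{(\mathbf EX)^2}\le\sum_{a\ge0}\left(2r^2n^{-\eta/2}\right)^a\to1.$$
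Hence $X\ge n^{\eta/3}$ with high probability.

For the last assertion, either the minimum support sets have fewer than $r$ elements, or $R$ is just one among at least $n^{\eta/3}$ of them. $\square$

**Proof of Theorem 4.2:** If $m\ge2m^*$, then $\Lambda\to0$ and Theorem 4.1 gives the result. We may therefore assume that $m<2m^*$, so that $m^34^{-r}\to0$. For $0\le s\le r$, put
$$\lambda_s=m(m-1)2^{-s}v,\qquad \Lambda_s=\binom Nse^{-\lambda_s}.$$
Thus $\Lambda_r=\Lambda$. Call a set of variables *mixed* if it meets $R$ but does not contain $R$. We claim that, if $1\le s\le r$ and $m^34^{-s}\to0$, then
$$\mathbf E(\text{number of mixed support sets of cardinality }s)\le n^{-c/3}\max(1,\Lambda_s).\tag{8}$$

Let $E_j$ be the contribution of the sets with exactly $j$ relevant variables, where $1\le j\le\min(s,r-1)$. Put $\beta=j/r$ and $g=(1-\beta)(1+c\beta)$, so that $0\le g\le1$. By (4) and the spread condition,
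$$E_j\le2\binom rj\binom N{s-j}e^{-g\lambda_s}\le2\max(1,\Lambda_s)\binom rj\binom N{s-j}\binom Ns^{-g}.$$
Now $\binom{N-s+j}j$ is the product of the $j$ largest factors in $\binom Ns=\prod_{i=1}^s(1+(N-s)/i)$, so it is at least $\binom Ns^{j/s}$. It follows that
$$\binom N{s-j}=\frac{\binom Ns\binom sj}{\binom{N-s+j}j}\le\binom rj\binom Ns^{1-j/s}.$$
Put $h=j(1-\beta)$. Then
$$s(g-1+j/s)=j(1-s/r)+ch\,s/r\ \ge\ ch.$$
Also $2h\ge\min(j,r-j)\ge1$, so $\binom rj\le r^{2h}$. Using (5), we obtain
$$E_j\le2\max(1,\Lambda_s)\left(r^4(2r/n)^c\right)^h\le2\max(1,\Lambda_s)\left(2r^5n^{-c}\right)^{1/2}.$$
Summing over $j$ proves (8).

Suppose first that $\Lambda<n^{c/4}$. By (8), with high probability no mixed $r$-set is a support set. Every smaller set lies in a mixed $r$-set, so there is then no smaller support set either. The minimum support sets are therefore $R$ and some number $X$ of $r$-sets disjoint from $R$. If $\Lambda\to0$, then $X=0$ with high probability, by (4). If $\Lambda\to\infty$, then $X\to\infty$ in probability, by Lemma 4.4 with $J=\emptyset$. This settles the first case.

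Now suppose that $\Lambda\ge n^{c/4}$, and let $s\ge1$ be least such that $\Lambda_s\ge n^{c/4}$. Then $\lambda_s\le s\ln n$, so
$$s2^s\ge m(m-1)v/\ln n\ge(m-1)m^{2/3}.$$
Hence $2^s\ge m^{8/5}$. Since $\ln n\le m^{1/3}$, both $m^34^{-s}$ and $s2^{-s}\ln n$ tend to $0$.

Apply (8) to $s-1$. With high probability no support set of cardinality $s-1$ meets $R$, and consequently no smaller one does. At cardinality $s$, Lemma 4.4 gives, with high probability, at least $\Lambda_s/2$ support sets disjoint from $R$. By (8), the expected number which meet $R$ is at most $n^{-c/3}\Lambda_s+1=o(\Lambda_s)$. So, whether the minimum cardinality is $s$ or less than $s$, we have $S\cap R=\emptyset$ with high probability. $\square$

These two theorems require many irrelevant variables and an exact solution of the covering problem, and their conclusions below the threshold concern a typical solution. The next result gives up the sharp constant, and in return removes all three restrictions.

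**Theorem 4.5** *Let $t$ be spread, and let $m\ge2$ data points be drawn uniformly from $\{0,1\}^n$, where $n\ge r$. With probability at least $1-1/(rm^2)$, every function which depends only on the variables of some irredundant support set has error at least*
$$v\left(1-\frac{\log_2(rm^2)}{r}\right).$$

Thus an irredundant-support method needs $m\ge r^{-1/2}2^{(1-\epsilon/v)r/2}$ to be likely to reach error $\epsilon$. When the distribution is arbitrary, the exponent doubles. We write $H$ for the binary entropy function.

**Theorem 4.6** *(i) Let $t$ be any function with $r\ge4$ relevant variables, and let $n\ge2r-1$ and $m\ge4r^2\ln(2r)$. For every minimum-support method there is a distribution on which its expected error is at least*
$$\frac1{16}\min\left(1,\frac{2^{r-2}}m\right).$$

*(ii) Fix $v_0>0$, $0<\beta<1/2$ and $0<\rho<1-H(\beta)$, and let $r$ be sufficiently large. Let $t$ be spread with $v\ge v_0$, and let $m\le2^{\rho r}$. For every irredundant-support method there is a distribution on which its expected error is at least $\beta v/2$.*

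At most $n^r2^{2^r}$ functions depend on $r$ or fewer variables. So, with probability at least $1-\delta$, every extension on a minimum support set has error at most $(2^r\ln2+r\ln n+\ln(1/\delta))/m$, as in [1]. Part (i) shows that the term of order $2^r$ is needed for *every* hidden function, even a single conjunction.

**Proof of Theorem 4.5:** Put $j=\lceil\log_2(rm^2)\rceil$, and suppose that an irredundant support set $S$ contains a $j$-set $J\subseteq R$. For each $i\in J$, some pair of data points clashes on $S\setminus\{i\}$ but not on $S$. Within $J$, that pair differs in coordinate $i$ alone. These $j$ pairs are distinct. They also form a forest, since the differences around a cycle would have to sum to zero modulo $2$.

For a fixed $J$ and a fixed forest, the differences along the edges are independent and uniform in $\{0,1\}^J$. So the probability that any such configuration exists is at most
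$$\binom rj\binom m2^j2^{-j^2}\le\left(rm^22^{-j-1}\right)^j\le2^{-j}\le\frac1{rm^2}.$$
If there is none, every irredundant support set has fewer than $\log_2(rm^2)$ relevant variables. The result follows from (1) and the spread condition. $\square$

**Proof of Theorem 4.6:** (i) We force the choice of a misleading support set, and then apply the usual argument about unseen points [11]. Choose a set $Z$ of $r-1$ irrelevant variables, and fix all other irrelevant variables at $0$. Points will be written as pairs in $\{0,1\}^R\times\{0,1\}^Z$. For each $i\in R$, choose $a_i^0,a_i^1\in\{0,1\}^R$ which differ only in coordinate $i$ and have labels $0$ and $1$ respectively.

The distribution has two kinds of point.

- The $r^2$ *anchors* are $(a_i^0,0)$ and $(a_i^1,e_j)$, for $i\in R$ and $j\in Z$, where $e_j$ is a unit vector.
- For each $z\in\{0,1\}^Z$ with at least two ones, there is a *free point* $(a_{i_0}^{g(z)},z)$. Here $i_0\in R$ is fixed and the $g(z)$ are independent fair bits.

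There are $Q=2^{r-1}-r\ge2^{r-2}$ free points. Give each of them probability $q=1/(2\max(m,Q))$, and share the remaining probability, which is at least $1/2$, equally among the anchors.

The set $Z$ is always a support set. If a set omits some $i\in R$ and some $j\in Z$, then the anchors $(a_i^0,0)$ and $(a_i^1,e_j)$ clash on it. So $Z$ is the only minimum support set whenever all the anchors are drawn. This has probability at least $1-r^2e^{-m/(2r^2)}\ge3/4$.

A given free point is not drawn with probability at least $1-mq\ge1/2$. Thus both events occur with probability at least $1/4$. In that case the value of the output at the free point is independent of $g(z)$, and is wrong with probability $1/2$. Averaged over $g$, the expected error is at least $Qq/8$, so some $g$ gives the stated bound.

(ii) We combine the Gilbert–Varshamov construction with the union bound used for sample compression [13]. Fix $\rho<\rho'<1-H(\beta)$, and put $M=\lceil2^{\rho'r}\rceil$. Fix all irrelevant variables at $0$, and choose $y_1,\dots,y_M$ independently and uniformly from $\{0,1\}^R$. Call $y_i$ *crowded* if some $y_j$ with $j\ne i$ is within Hamming distance $\beta r+1$ of it. This has probability at most $M2^{(H(\beta+1/r)-1)r}=o(1)$, so with high probability only $o(M)$ points are crowded. Let $\mu$ be uniform on the others.

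For data drawn from $\mu$, any subset of $R$ which omits at most $\beta r+1$ variables is a support set. An irredundant support set therefore lies in $R$ and omits more than $\beta r$ variables. By (1), the output of the method differs from $t$ on at least a proportion $\beta v$ of $\{0,1\}^R$.

Now fix the random choices of the method and a sequence of $m$ indices from $[M]$. The output $f$ on the corresponding points is independent of all the remaining $y_i$. By Hoeffding's inequality, the proportion of these on which $f$ errs is at least its proportion of errors on $\{0,1\}^R$ minus $\beta v/4$, except with probability $\exp(-(M-m)\beta^2v^2/8)$. There are only $M^m=e^{o(M)}$ sequences, so with high probability this holds for all of them at once.

Hence, with high probability over the $y_i$ and the choices of the method, the error under $\mu$ is at least $3\beta v/4-o(1)$, whichever data set is drawn. Averaging gives a choice of the $y_i$ with expected error at least $\beta v/2$. $\square$

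We finish by comparing these results with the guarantee in [3] for the uniform distribution. Let $t$ be the tribes function with $P=2^d$, so that $1-p\to1/e$, and assume (3). Every $P$-term-$d$-DNF extension is likely to have small error once $m$ is a large multiple of $Pd\ln n$. For the technique that begins with a random minimum support set, the critical size is instead
$$m^*\sim\frac e{\sqrt{e-1}}\sqrt{2^{Pd}\,Pd\ln n}.$$
For $((\ln n)/v)^3\le m\le(1-\eta)m^*$, its error is at least $1/e-o(1)$ with high probability, whatever patterns and weights it uses. For $m\ge(1+\eta)m^*$, it selects $R$ with high probability. A smallest cover by patterns of at most $d$ literals then has at most $P$ patterns, and the bound of [3] shows that the error tends to $0$. We have not determined the corresponding threshold when $n$ is only polynomial in $r$.

The loss is already large at moderate sizes. Take the tribes function with $d=5$, $P=22$ and $n=r=110$, and let $m=10^6$. By [3], with probability at least $0.9$, every 22-term-5-DNF extension has error at most $2Pd\ln n/m<0.0011$. By Theorem 4.5, except with probability less than $10^{-14}$, every function of every irredundant support set has error greater than $0.14$. With $10^{12}$ data points, this lower bound still exceeds $0.05$.
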